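\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\proxy}{\hat r}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{When Regret Robustness Cannot Be Replaced by a Penalty in Reinforcement Learning from Human Feedback}
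\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning from human feedback (RLHF) optimizes a learned proxy reward. The usual defenses against over-optimization subtract a penalty from it, such as a divergence, a length cost, or the pessimism term of distributionally robust optimization (DRO). Distributionally robust regret optimization (DRRO) minimizes worst-case regret instead. We determine, up to a universal constant, how much DRRO can gain over the best penalty. The setting has finitely many responses, unrestricted response distributions, an arbitrary compact convex set of reward errors, and penalties that do not depend on the proxy. The best approximation factor for minimax regret that a penalty can guarantee lies between $\Lambda/10$ and $2\Lambda$, where $\Lambda$ is a cycle asymmetry of the error set. The separation holds in true reward on a fixed set of prompts, against penalties chosen in hindsight. Symmetric balls have $\Lambda=2$. If the proxy can only overrate tokens, by at most $\delta$ in $\ell_p$ norm, and responses are all strings of at most $H$ tokens, then $\Lambda$ has order $H^{1/p}$ for every vocabulary. Once $H^{1/p}\ge8$, there are $H+1$ prompts on which DRRO has average true regret at most $3\delta H^{-1/p}$, while every penalty shared by these prompts has at least $\delta/4$. For fixed $p<\infty$, DRRO in this model can be solved to additive error $\varepsilon\delta$ with $\mathrm{poly}(H,1/\varepsilon)$ calls to an exact best-completion oracle.
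\end{abstract}

\section{Introduction}

Preference-based post-training fits a reward model to human comparisons and then optimizes a language model against it \citep{christiano,ouyang}. The fitted reward $\proxy$ is a proxy. A policy that pursues it too far can lose true reward while its proxy score is still rising \citep{gao}.

Many remedies have the same form. They choose a policy $\pi$ to maximize
\begin{equation}\label{eq:penalized}
\ip{\pi}{\proxy}-\Omega(\pi)
\end{equation}
for a penalty $\Omega$. Examples are KL control \citep{ouyang}, $\chi^2$ control \citep{huang}, trust regions, and length costs \citep{singhal}. DRO also has this form, since the worst-case value over a fixed set of reward errors is the proxy value minus a function of the policy.

\citet{wang} propose a different objective: the worst-case gap to the best policy under the same plausible reward. They solve this DRRO problem for promptwise $\ell_1$ balls. They also prove that it does at least as well as DRO with the same ball when the proxy ranks responses correctly, and they compare upper bounds based on absolute and relative coverage. These results leave open the question behind their proposal. Could another radius, another ambiguity set, or another regularizer do everything that DRRO does?

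Norm balls cannot exhibit a large gap. They are centrally symmetric, so plain proxy maximization is already within a factor of two of minimax regret \citep{kasperski,conde}. Over-optimization has two features that such balls omit. It exploits errors of one sign, and responses that share text can share errors.

To see why the combination matters, suppose the proxy may overrate tokens by a total of at most $\delta$. Appending one token for a small proxy bonus $g$ is a poor trade, because it risks nearly $\delta$ to gain $g$. Appending $H$ tokens for a bonus of $2\delta$ is a sure gain. A length cost that refuses the first trade at every length charges at least $Hg$ for the second, and so refuses the sure gain when $g>2\delta/H$. Regret faces no such conflict, because errors on tokens shared with the competing response cancel.

Our main result shows that a version of this conflict is the only obstruction, for every convex error set. The best penalty approximates minimax regret within a factor that equals, up to constants, the largest imbalance of reward error around a cycle of policies.

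\paragraph{Contributions.}
Throughout, the response set is finite and the error set is compact, convex, and independent of the proxy. The first four results allow all response distributions and concern penalties that do not depend on the proxy.
\begin{enumerate}[leftmargin=1.8em]
\item \textbf{Characterization.} The best approximation factor of a penalty lies in $[\Lambda/10,\,2\Lambda]$, where $\Lambda$ is the cycle asymmetry. A suitable DRO objective achieves the upper bound.
\item \textbf{Separation in true reward.} Each cycle yields explicit prompts and true rewards that witness the lower bound. It weakens by a factor of order $K$ if each prompt may use the best of $K$ penalties in hindsight.
\item \textbf{Token-level theory.} With $\ell_p$ budgets $\delta$ for overrated tokens and $\eta\delta$ for underrated tokens, where $0\le\eta\le1$, the best factor has order $\min\{H^{1/p},1/\eta\}$.
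\item \textbf{Algorithm.} For $\eta=0$ and fixed $p<\infty$, we solve DRRO to additive error $\varepsilon\delta$ with polynomially many exact best-completion calls in $H$ and $1/\varepsilon$, whatever the vocabulary.
\item \textbf{General value criteria.} If one score must serve all compact convex policy classes, we allow it to depend arbitrarily on the proxy and find its optimal factor exactly. It is the factor of the symmetry-point rule of \citet{conde}.
\end{enumerate}

The sections below follow this order after introducing the model. Appendix~\ref{app:lit} discusses earlier work, and the remaining appendices contain the proofs.

\section{Regret Robustness and Penalized RLHF}\label{sec:model}

Fix a prompt with a finite response set $\Y$. Let $\Delta$ be the simplex of policies on $\Y$, and let $e_y$ be the point mass on $y$. The true reward is $\proxy+u$, where $u$ lies in a known nonempty compact convex set $U\subset\R^{\Y}$. To exclude the trivial case, we assume that two elements of $U$ differ by a nonconstant vector.

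The promptwise Wasserstein model of \citet{wang} is the case in which $U$ is an $\ell_p$ ball. Any $U$ containing $0$ arises in the same way from a possibly asymmetric transport cost, namely its gauge $\gamma_U$. By Jensen's inequality, for $q\ge1$ the reward laws with $\E\,\gamma_U(R-\proxy)^q\le1$ have means in $\proxy+U$, and point masses attain every such mean.

Define the support function and width
\[
h(v)\coloneqq\max_{u\in U}\ip{u}{v},\qquad w(v)\coloneqq h(v)+h(-v).
\]
With $\Reg(\pi,r)\coloneqq\max_y r(y)-\ip{\pi}{r}$, the worst-case regret is
\begin{equation}\label{eq:psi}
\Psi(\pi;\proxy)\coloneqq\max_{u\in U}\Reg(\pi,\proxy+u)
=\max_{\beta\in\Delta}\bigl\{\ip{\beta-\pi}{\proxy}+h(\beta-\pi)\bigr\}.
\end{equation}
A DRRO policy attains $\Psi^\star(\proxy)\coloneqq\min_{\pi\in\Delta}\Psi(\pi;\proxy)$.

\begin{definition}[Penalty rules]
A \emph{penalty} is a lower semicontinuous function $\Omega:\Delta\to\R\cup\{+\infty\}$ that is finite somewhere. A \emph{penalty rule} selects a maximizer $\hat\pi(\proxy)$ of \eqref{eq:penalized} for each proxy. It is \emph{$C$-competitive} if
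\[
\Psi(\hat\pi(\proxy);\proxy)\le C\,\Psi^\star(\proxy)\qquad\text{for all }\proxy\in\R^{\Y}.
\]
Let $\kappa(U)$ be the infimum of all $C\ge1$ for which such a rule exists.
\end{definition}

\noindent
The penalty may depend on $U$, and it need not be convex or efficiently computable. DRO over $\proxy+U'$, for any nonempty compact $U'$, is the penalty $\Omega(\pi)=-\min_{u\in U'}\ip{u}{\pi}$. A lower bound on $\kappa(U)$ therefore covers every shape and radius of ambiguity set at once.

\section{Cycle Characterization of Regret Advantage}\label{sec:cycle}

The definition of $\kappa(U)$ ranges over all penalties and all proxies. This section replaces it by a geometric quantity that involves neither.

\subsection{Spread and Cycle Asymmetry}

Define the \emph{spread} of a policy by
\[
\sigma(\pi)\coloneqq\sum_{y\in\Y}\pi(y)\,h(e_y-\pi).
\]
It measures how far reward error can lift a typical response of $\pi$ above $\pi$ itself.

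\begin{definition}[Cycle asymmetry]
For a cycle of policies $\pi_1,\ldots,\pi_m,\pi_{m+1}=\pi_1$, set
\[
W\coloneqq\sum_{j=1}^m w(\pi_{j+1}-\pi_j),\qquad
D\coloneqq\sum_{j=1}^m h(\pi_{j+1}-\pi_j),\qquad
\Sigma\coloneqq\sum_{j=1}^m\sigma(\pi_j).
\]
If $W>0$, the \emph{ratio} of the cycle is $W/(D+\Sigma)$. The \emph{cycle asymmetry} $\Lambda(U)$ is the supremum of these ratios.
\end{definition}

\begin{proposition}[Basic properties]\label{prop:basic}
Every policy satisfies $\sigma(\pi)=\min_{\proxy}\Psi(\pi;\proxy)\ge0$. Every cycle has $D\ge0$, with $D>0$ when $W>0$. Moreover, $2\le\Lambda(U)<\infty$, and $\Lambda(U)=2$ if $U$ is centrally symmetric.
\end{proposition}

\noindent
The sum $D$ is the most that errors can favor the forward steps of the cycle, taken one at a time, and $W-D$ is the same quantity for the backward steps. The term $\Sigma$ discounts policies that have large worst-case regret under every proxy.

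\subsection{Optimal Penalty}

\begin{theorem}[Advantage of regret over every penalty]\label{thm:main}
For every error set $U$ as in Section~\ref{sec:model},
\[
\frac{\Lambda(U)}{10}\ \le\ \kappa(U)\ \le\ 2\Lambda(U).
\]
There is a closed convex set $U'$, depending only on $U$, such that DRO over $\proxy+U'$ is $2\Lambda(U)$-competitive with any tie-breaking.
\end{theorem}

\noindent
Over any family of error sets, a penalty can thus reproduce DRRO up to a constant factor exactly when the cycle asymmetry stays bounded. In that case value robustness suffices, although the set $U'$ generally differs from $U$ and our construction of it is not efficient.

\subsection{Separation in True Reward}

Worst-case regret is the criterion that DRRO optimizes, so it is natural to ask whether the gap appears in realized reward. The next theorem fixes the prompts and their true rewards first, and only then lets the competitor choose its penalties.

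\begin{theorem}[Separation against hindsight-tuned penalties]\label{thm:true}
Fix a cycle of $m$ policies with $W>0$ and ratio $\lambda$. Let $\bar w\coloneqq W/m$ and $\theta\in(0,1)$. There are proxies $\proxy_1,\ldots,\proxy_m$ and true rewards $r_j\in\proxy_j+U$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Any DRRO policies $\pi_j^\star$ for these proxies satisfy
\[
\frac1m\sum_{j}\Reg(\pi^\star_j,r_j)\le\frac1m\sum_j\Psi^\star(\proxy_j)\le\Bigl(\theta+\frac1\lambda\Bigr)\bar w .
\]
\item Let $\Omega_1,\ldots,\Omega_K$ be any penalties. If each $\hat\pi_j$ maximizes $\ip{\pi}{\proxy_j}-\Omega_i(\pi)$ for some $i=i(j)$, then
\[
\frac1m\sum_j\Reg(\hat\pi_j,r_j)\ge\Bigl(1-\theta-\frac{K}{\theta\lambda}\Bigr)\bar w .
\]
\end{enumerate}
\end{theorem}

\noindent
Take $\theta=\sqrt{K/\lambda}$ with $K/\lambda\to0$. Then DRRO loses a vanishing fraction of $\bar w$, while the penalties lose at least $(1-o(1))\bar w$. This remains so when the penalties, their assignment to prompts, and the tie-breaking are chosen with knowledge of the true rewards. The only restriction is on the number of distinct penalties. For KL control, different reference distributions count as different penalties.

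\section{Token-Level Analysis}\label{sec:token}

We now evaluate $\Lambda$ when errors attach to tokens. Let $\Y$ consist of all strings of length at most $H$ over a finite vocabulary, including the empty string. A \emph{token} means a symbol together with its context, that is, a nonempty prefix. Let $E$ be the set of tokens and $S_y\subseteq E$ the tokens of $y$. For a compact convex set $\Xi\subset\R^E$, put
\begin{equation}\label{eq:tokenU}
U=\Bigl\{u:\ u(y)=\textstyle\sum_{i\in S_y}\xi_i\text{ for all }y,\text{ for some }\xi\in\Xi\Bigr\}.
\end{equation}
The proxy remains an arbitrary function of the complete response.

Call $\Xi$ \emph{solid} if it is closed under multiplying individual coordinates by numbers in $[0,1]$. Our main example is
\begin{equation}\label{eq:skew}
\Xi_{p,\eta}\coloneqq\{\xi:\ \norm{\xi_-}_p\le\delta,\ \norm{\xi_+}_p\le\eta\delta\},
\qquad \delta>0,\quad 1\le p\le\infty,\quad 0\le\eta\le1,
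\end{equation}
where $\xi_-$ and $\xi_+$ are the negative and positive parts. The set is symmetric when $\eta=1$. When $\eta=0$, the proxy can only overrate.

\begin{proposition}[Majority prefix]\label{prop:majority}
Let $\Xi$ be solid. For any policy $\pi$, the tokens that $\pi$ uses with probability greater than $1/2$ form the token set of a response $s$, and
\[
\max\{h(e_s-\pi),\,h(\pi-e_s)\}\le2\sigma(\pi).
\]
\end{proposition}

\noindent
A policy of small spread is therefore exposed to nearly the same errors as one string. This lets us restrict attention to cycles of responses.

\begin{theorem}[Token-level advantage]\label{thm:token}
Let $U$ have the form \eqref{eq:tokenU} with $\Xi$ solid, and let $\Lambda_0$ be the supremum of the ratio over cycles of point masses. Then $\Lambda_0\le\Lambda(U)\le4\Lambda_0$. For $\Xi=\Xi_{p,\eta}$,
\[
\Lambda_0=\frac{(1+\eta)(1+H^{1/p})}{1+\eta H^{1/p}},
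\]
and hence, for every vocabulary and with $1/0=\infty$,
\[
\tfrac1{20}\min\{H^{1/p},1/\eta\}\ \le\ \kappa(U)\ \le\ 16\min\{H^{1/p},1/\eta\}.
\]
\end{theorem}

\begin{corollary}[Overrated tokens]\label{cor:token}
Let $\Xi=\Xi_{p,0}$, and let $K\ge1$ be an integer with $H^{1/p}\ge8K$. There are $H+1$ prompts, each with a proxy $\proxy_j$ and a true reward in $\proxy_j+U$, on which DRRO has average true regret at most $3K\delta H^{-1/p}$. Any assignment of $K$ penalties to these prompts has average true regret at least $\delta/4$.
\end{corollary}

\noindent
The underlying cycle grows a string one token at a time and then returns to the empty string. In the prompt attached to a growth step, the proxy gives a small bonus for the next token and overrates that token by $\delta$.

Both asymmetry and sharing are needed here. The factor is bounded when $\eta=1$. It is also bounded when the set \eqref{eq:skew} is placed directly on complete responses. That model is the case $H=1$ with the empty string removed, and removing a response only removes cycles, so $\Lambda\le8$.

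\section{Algorithm for Token-Level DRRO}\label{sec:algorithm}

The response set is exponentially large, so we access the proxy through a \emph{best-completion oracle}. Its input is a prefix $s$ and a list of forbidden next symbols. It returns a response of largest proxy reward, together with that reward, among $s$ and its extensions that avoid those symbols in the next position.

Take $\Xi=\Xi_{p,0}$ with dual exponent $p^\ast$, and let $z^\pi_i\coloneqq\pi(\{y:i\in S_y\})$. Against a competing response $y$, the adversary spends its budget on tokens outside $S_y$. H\"older duality gives
\begin{equation}\label{eq:f}
\Psi(\pi;\proxy)=f(z^\pi)-\ip{\pi}{\proxy},\qquad
f(z)\coloneqq\max_{y}\bigl\{\proxy(y)+\delta\norm{z\odot\ind_{E\setminus S_y}}_{p^\ast}\bigr\},
\end{equation}
where $\odot$ is the coordinatewise product. Algorithm~\ref{alg} smooths $f$ and takes Frank--Wolfe steps, a combination studied by \citet{lan}. Each step involves only the prefixes seen so far.

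\begin{algorithm}[ht]
\caption{Token-level DRRO}\label{alg}
\begin{algorithmic}[1]
\Require best-completion oracle, budget $\delta$, exponent $p$, smoothing $\mu$, iterations $M$
\State let $\pi$ be the point mass on the empty string, and let $\mathcal T$ contain only that string
\For{$t=0,\ldots,M-1$}
\State for $s\in\mathcal T$, maintain a best response $y_s$ whose longest prefix in $\mathcal T$ is $s$
\State $z'\gets\argmin_z\{f(z)+\norm{z-z^\pi}_2^2/(2\mu)\}$ and $g\gets(z^\pi-z')/\mu$
\State choose $s\in\argmax_{s\in\mathcal T}\{\proxy(y_s)-\sum_{i\in S_s}g_i\}$
\State $\pi\gets\frac{t}{t+2}\pi+\frac{2}{t+2}e_{y_s}$, and add all prefixes of $y_s$ to $\mathcal T$
\EndFor
\State \Return $\pi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Vocabulary-free computation]\label{thm:alg}
Let $\Xi=\Xi_{p,0}$ with $p<\infty$, let $\bar p\coloneqq\max\{2,p\}$, and let $\varepsilon\in(0,1)$. Set
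\[
\mu=\frac{(\varepsilon/2)^{\bar p}H^{2-\bar p}}{\varepsilon\delta},\qquad
M=\bigl\lceil8(2/\varepsilon)^{\bar p}H^{\bar p-1}\bigr\rceil .
\]
Algorithm~\ref{alg} makes at most $M(H+1)$ oracle calls, and each instance of line~4 is an explicit convex program in at most $MH$ variables. With exact oracle answers and exact solutions of these programs, it returns a mixture of at most $M$ responses with $\Psi(\pi;\proxy)\le\Psi^\star(\proxy)+\varepsilon\delta$.
\end{theorem}

\noindent
With $\varepsilon=H^{-1/p}$, this realizes the separation of Corollary~\ref{cor:token}, up to a constant factor, using polynomially many calls. The token charges $g_i$ depend on the proxy rewards of competing responses, which a fixed penalty cannot use.

\section{Comparing DRRO with General Value Criteria}\label{sec:scores}

A value criterion can depend on the proxy in more ways than \eqref{eq:penalized} allows. It may clip the reward, for example, or adapt its ambiguity set to the proxy. We now allow any such dependence, and require instead that the criterion score a policy without knowing which other policies are available.

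A \emph{score} assigns to each proxy an upper semicontinuous function $F_{\proxy}:\Delta\to\R$. For a nonempty compact convex class $\Pi\subseteq\Delta$, let $\Psi_\Pi$ be the last expression in \eqref{eq:psi} with $\beta$ restricted to $\Pi$. The score is \emph{$C$-competitive} if, for all $\proxy$ and $\Pi$, every maximizer $\pi$ of $F_{\proxy}$ on $\Pi$ satisfies $\Psi_\Pi(\pi;\proxy)\le C\min_{\pi'\in\Pi}\Psi_\Pi(\pi';\proxy)$.

Let $\bar\Lambda(U)$ be the least $\lambda>0$ for which some $c\in\R^{\Y}$ satisfies
\begin{equation}\label{eq:center}
w(v)\le\lambda\bigl(h(v)-\ip{c}{v}\bigr)\qquad\text{whenever }\textstyle\sum_yv(y)=0.
\end{equation}
Thus $\bar\Lambda(U)-1$ is the Minkowski measure of asymmetry of $U$ modulo constant rewards.

\begin{theorem}[Exact factor for scores]\label{thm:score}
The least $C$ for which a $C$-competitive score exists is $\bar\Lambda(U)$. It equals $2$ for centrally symmetric $U$. It equals $1+(|\Y|-1)^{1/p}$ for $U=\{u\le0:\norm{u}_p\le\delta\}$.
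\end{theorem}

\noindent
The upper bound is the symmetry-point guarantee of \citet{conde}, and the lower bound shows that no nonlinear score improves on it. Once policy classes may vary, one-sided errors on complete responses already give a large gap. For fixed $p<\infty$ and at least two symbols, it is exponential in the response length.

\section{Conclusion}

The advantage of regret robustness over proxy-independent penalties is determined, up to a factor of twenty, by the cycle asymmetry of the error set. It is bounded for symmetric Wasserstein balls. It grows as $H^{1/p}$ when tokens can only be overrated, where it appears in true reward and is attainable with a best-completion oracle.

These are worst-case statements, and we have not measured the asymmetry of trained reward models. On the full policy class, the lower bounds do not cover methods outside the form \eqref{eq:penalized}, such as best-of-$N$ selection or reward shaping that depends on the proxy.

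\appendix

\section{Literature Review}\label{app:lit}

\paragraph{Regret robustness and regularization.}
The closest work is \citet{wang}, whose ex-ante objective and mean-reward reduction we use. \citet{fiechtner} identify smooth regimes in which Wasserstein DRRO agrees with nominal optimization to first order, and give newsvendor examples in which DRO has much larger regret. \citet{bitar} shows that, for linear objectives, \emph{ex-post} regret over a type-1 Wasserstein ball is exactly the nominal objective plus a regularizer. Theorem~\ref{thm:main} determines when an approximate statement of this kind holds for ex-ante regret.

\paragraph{Approximating minimax regret.}
The criterion is due to \citet{savage}. \citet{kasperski} prove the factor-two guarantee of the midpoint rule for intervals, and \citet{conde} extends it to convex sets through their symmetry points. \citet{mastin} and \citet{chassein} study computation for randomized decisions and for ellipsoids, respectively. Our lower bounds concern the form of the objective and use no complexity assumption.

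\paragraph{Cycles and rationalizability.}
It is classical that minimax regret depends on the menu of alternatives and can be intransitive \citep{chernoff,anderson}. Section~\ref{sec:scores} quantifies that observation. Summing optimality conditions around a cycle, and building a potential from shortest chains, are the methods of \citet{rockafellar} and \citet{rochet} for cyclically monotone maps. The additional steps here are the spread term, the proxies that turn any cycle of policies into a hard instance, and the majority-prefix reduction.

\section{Proofs for Cycle Characterization}

For a policy $\pi$, define the proxy
\[
x_\pi(y)\coloneqq-h(e_y-\pi).
\]
The definitions and subadditivity of $h$ give, for all $u\in U$, $y\in\Y$, and $\pi'\in\Delta$,
\begin{equation}\label{eq:x}
x_\pi(y)+u(y)\le\ip{u}{\pi},\qquad
\ip{\pi}{x_\pi}=-\sigma(\pi),\qquad
x_{\pi'}(y)-h(\pi'-\pi)\le x_\pi(y).
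\end{equation}
From \eqref{eq:psi}, for any policies $\pi,\pi^\star$ and $v=\pi-\pi^\star$,
\begin{equation}\label{eq:compare}
\Psi(\pi^\star;\proxy)\ge\ip{v}{\proxy}+h(v),\qquad
\Psi(\pi;\proxy)\le\Psi(\pi^\star;\proxy)-\ip{v}{\proxy}+h(-v).
\end{equation}
Both inequalities also hold for $\Psi_\Pi$ when $\pi,\pi^\star\in\Pi$.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
We have $\Psi(\pi;\proxy)=\max_y\{\proxy(y)-\ip{\pi}{\proxy}+h(e_y-\pi)\}$. Averaging over $y\sim\pi$ gives $\Psi(\pi;\proxy)\ge\sigma(\pi)$, with equality at $\proxy=x_\pi$. Regret is nonnegative, so $\sigma\ge0$.

Take $c$ in the relative interior of $U$. For some $\epsilon>0$, the point $c-\epsilon(u-c)$ lies in $U$ for all $u\in U$. Therefore
\[
h(v)-\ip{c}{v}\ge\epsilon\bigl(h(-v)+\ip{c}{v}\bigr).
\]
Summing around a cycle gives $D\ge\epsilon(W-D)$. This proves the claims about $D$ and shows that $\Lambda\le1+1/\epsilon$.

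Point masses have zero spread. By nontriviality, some pair has $w(e_y-e_{y'})>0$, and the cycle on this pair has ratio $2$. If $U$ is symmetric about $c$, then $h(v)=\ip{c}{v}+w(v)/2$. Every cycle then has $D=W/2$, so $\Lambda=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:true}]
Write $d_j=h(\pi_{j+1}-\pi_j)$, $w_j=w(\pi_{j+1}-\pi_j)$, $\sigma_j=\sigma(\pi_j)$, and $x_j=x_{\pi_j}$. Define
\[
\proxy_j(y)\coloneqq\max\{x_j(y),\ x_{j+1}(y)-d_j+\theta w_j\},
\]
and let $B_j$ be the set of responses at which the second term attains the maximum. The last inequality in \eqref{eq:x} gives
\begin{equation}\label{eq:sandwich}
x_j\le\proxy_j\le x_j+\theta w_j\ind_{B_j}.
\end{equation}
Choose $u_j\in U$ with $\ip{u_j}{\pi_j-\pi_{j+1}}=h(\pi_j-\pi_{j+1})=w_j-d_j$, and set $r_j\coloneqq\proxy_j+u_j$.

For (i), \eqref{eq:sandwich} implies $\proxy_j(y)+h(e_y-\pi_j)\le\theta w_j$ for every $y$, and $\ip{\pi_j}{\proxy_j}\ge-\sigma_j$. Hence
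\[
\Psi^\star(\proxy_j)\le\Psi(\pi_j;\proxy_j)\le\theta w_j+\sigma_j .
\]
Sum over $j$ and use $\Sigma\le D+\Sigma=W/\lambda$. The first inequality in (i) holds because $u_j\in U$.

For (ii), we first show that responses in $B_j$ have low true reward. Put $\alpha_j=\ip{u_j}{\pi_j}$. By \eqref{eq:x}, a response outside $B_j$ has $r_j(y)\le\alpha_j$, and a response in $B_j$ has
\[
r_j(y)\le\ip{u_j}{\pi_{j+1}}-d_j+\theta w_j=\alpha_j-(1-\theta)w_j .
\]
The policy $\pi_j$ earns $\ip{\pi_j}{r_j}\ge\alpha_j-\sigma_j$. Therefore
\begin{equation}\label{eq:trueregret}
\Reg(\hat\pi_j,r_j)\ge(1-\theta)w_j\,\hat\pi_j(B_j)-\sigma_j .
\end{equation}

We next show that a penalty can seldom avoid $B_j$. Fix $i$ and let
\[
V(x)\coloneqq\max_{\pi\in\Delta}\{\ip{\pi}{x}-\Omega_i(\pi)\}.
\]
This function is finite and nondecreasing, and $V(x+t\ind)=V(x)+t$. For any maximizer $\hat\pi$ at $\proxy_j$,
\begin{align*}
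V(x_j)&\ge V(\proxy_j)+\ip{\hat\pi}{x_j-\proxy_j}\\
&\ge V(\proxy_j)-\theta w_j\hat\pi(B_j)\\
&\ge V(x_{j+1})-d_j+\theta w_j\bigl(1-\hat\pi(B_j)\bigr).
\end{align*}
The second line uses \eqref{eq:sandwich}, and the third uses $\proxy_j\ge x_{j+1}-d_j+\theta w_j$. Apply this with $\hat\pi=\hat\pi_j$ when $i(j)=i$. For the other $j$, take any maximizer and drop the nonnegative last term. The values of $V$ cancel around the cycle, leaving
\[
\theta\sum_{j:\,i(j)=i}w_j\bigl(1-\hat\pi_j(B_j)\bigr)\le D .
\]
Summing over the $K$ penalties gives $\sum_jw_j\hat\pi_j(B_j)\ge W-KD/\theta$. With \eqref{eq:trueregret} and $D,\Sigma\ge0$,
\[
\sum_j\Reg(\hat\pi_j,r_j)\ge(1-\theta)\Bigl(W-\frac{KD}\theta\Bigr)-\Sigma
\ge(1-\theta)W-\frac{K(D+\Sigma)}{\theta}.
\]
Substituting $D+\Sigma=W/\lambda$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, take a cycle of ratio $\lambda$. If $\lambda\le10$, then $\kappa\ge1\ge\lambda/10$. Otherwise apply Theorem~\ref{thm:true} with $K=1$ and $\theta=2/\lambda$. True regret is at most worst-case regret, so a $C$-competitive rule satisfies $1/2-2/\lambda\le3C/\lambda$. Thus $C\ge(\lambda-4)/6\ge\lambda/10$. Take the supremum over cycles.

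For the upper bound, write $\Lambda=\Lambda(U)$ and give a step from $\pi$ to $\pi'$ the length
\[
\ell(\pi,\pi')\coloneqq h(\pi'-\pi)+\sigma(\pi)-w(\pi'-\pi)/\Lambda .
\]
Every cycle has nonnegative total length. Fix a policy $\pi_0$, and let $c(\pi)$ be the infimum of the total length over finite chains from $\pi_0$ to $\pi$ with at least one step. Closing a chain into a cycle shows that $c(\pi)\ge-\ell(\pi,\pi_0)$, so $c$ is finite. It is Lipschitz because $\ell$ is uniformly Lipschitz in its second argument. Appending a step gives $c(\pi')-c(\pi)\le\ell(\pi,\pi')$.

Fix $\proxy$. Let $\pi$ maximize $\ip{\cdot}{\proxy}+c$, and let $\pi^\star$ be a DRRO policy. Write $R=\Psi^\star(\proxy)$ and $v=\pi-\pi^\star$. Proposition~\ref{prop:basic} gives $\sigma(\pi^\star)\le R$, so
\[
\ip{v}{\proxy}\ge c(\pi^\star)-c(\pi)\ge-h(v)-R+w(v)/\Lambda .
\]
Inserting this into the first inequality of \eqref{eq:compare} yields $w(v)\le2\Lambda R$. Inserting it into the second yields
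\[
\Psi(\pi;\proxy)\le2R+(1-1/\Lambda)\,w(v)\le2\Lambda R .
\]
Hence $\Omega=-c$ is $2\Lambda$-competitive with any tie-breaking.

Finally, let $U'=\{u:\ip{u}{\pi}\ge c(\pi)\text{ for all }\pi\in\Delta\}$. Every affine function on $\Delta$ is the restriction of a linear one, so $\inf_{u\in U'}\ip{u}{\pi}$ is the concave envelope of $c$. Since $c$ is continuous and $\Delta$ is compact, this envelope is the maximum of $\sum_k a_kc(\pi_k)$ over finite convex decompositions $\pi=\sum_ka_k\pi_k$. Every DRO solution is therefore a mixture of maximizers of $\ip{\cdot}{\proxy}+c$. Convexity of $\Psi(\cdot;\proxy)$ extends the bound to such mixtures.
\end{proof}

\section{Proofs for Token-Level Analysis}

Let $N(v)\coloneqq\max_{\xi\in\Xi}\ip{\xi}{v}$ and $z^\pi_i=\pi(\{y:i\in S_y\})$. Then $h(\beta-\pi)=N(z^\beta-z^\pi)$. Solidity implies
\begin{equation}\label{eq:solid}
N(a\odot v)\le N(v)\qquad\text{for all }a\in[0,1]^E .
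\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:majority}]
Write $z=z^\pi$ and $S=\{i:z_i>1/2\}$. This set contains every nonempty prefix of each of its members. Two tokens, neither a prefix of the other, occur in disjoint sets of responses and so cannot both lie in $S$. Hence $S=S_s$ for a response $s$.

Draw $y\sim\pi$, and let $a^y\in\{0,1\}^E$ mark the coordinates where $\ind_{S_y}$ and $\ind_S$ agree. Put $b_i=\max\{z_i,1-z_i\}\ge1/2$. The $i$th coordinate of $\E[a^y\odot(\ind_{S_y}-z)]$ is $z_i(1-z_i)$ for $i\in S$ and $-z_i(1-z_i)$ for $i\notin S$. Since $\E[\ind_{S_y}-z]=0$, we obtain
\[
\E[a^y\odot(\ind_{S_y}-z)]=b\odot(\ind_S-z),\qquad
\E[(\ind-a^y)\odot(\ind_{S_y}-z)]=-b\odot(\ind_S-z).
\]
For either sign, \eqref{eq:solid} and Jensen's inequality give
\[
\tfrac12N\bigl(\pm(\ind_S-z)\bigr)\le N\bigl(\pm b\odot(\ind_S-z)\bigr)\le\E\,N(\ind_{S_y}-z)=\sigma(\pi).\qedhere
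\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:token}]
The inequality $\Lambda_0\le\Lambda$ holds by definition. Given a cycle of policies, replace each policy by its majority prefix, and let $W',D'$ be the sums of the new cycle. By Proposition~\ref{prop:majority} and subadditivity, the value of $h$ on step $j$, in either direction, changes by at most $2\sigma(\pi_j)+2\sigma(\pi_{j+1})$. Hence
\[
D'\le D+4\Sigma,\qquad W-D\le W'-D'+4\Sigma\le(\Lambda_0-1)D'+4\Sigma .
\]
It follows that $W\le\Lambda_0D+4\Lambda_0\Sigma$, so $\Lambda\le4\Lambda_0$.

Now take $\Xi=\Xi_{p,\eta}$ and $L=H^{1/p}$. Set $\varphi(0)=0$ and $\varphi(k)=k^{1-1/p}$ for $k\ge1$. If the step from $y$ to $y'$ removes $k=|S_y\setminus S_{y'}|$ tokens and adds $k'=|S_{y'}\setminus S_y|$ tokens, H\"older duality gives
\[
h(e_{y'}-e_y)=\delta\bigl(\varphi(k)+\eta\varphi(k')\bigr).
\]
For a nonconstant cycle of responses, put $P=\sum_j\varphi(k_j)>0$ and $Q=\sum_j\varphi(k'_j)$. A cycle adds as many tokens as it removes, and $\varphi(k)\le k\le L\varphi(k)$ for $k\le H$. Thus $Q\le LP$. The ratio of the cycle is
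\[
\frac{(1+\eta)(1+Q/P)}{1+\eta Q/P},
\]
which is nondecreasing in $Q/P$ because $\eta\le1$. Let $y_0,\ldots,y_H$ be the prefixes of a string of length $H$. The cycle $y_0,y_1,\ldots,y_H,y_0$ has $Q=H$ and $P=H/L$, so it attains $Q/P=L$. This proves the formula for $\Lambda_0$.

Let $J=\min\{L,1/\eta\}\ge1$. Since $\Lambda_0=1+(L+\eta)/(1+\eta L)$, we have $J/2\le\Lambda_0\le1+J\le2J$. Theorem~\ref{thm:main} gives $J/20\le\Lambda_0/10\le\kappa\le8\Lambda_0\le16J$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:token}]
Use the prefix cycle from the preceding proof, with $\eta=0$. It has $m=H+1$ and $\lambda=1+H^{1/p}$, and
\[
\bar w=\frac{\delta(H+H^{1-1/p})}{H+1}\ge\delta,\qquad
\frac{\bar w}\lambda=\frac{\delta H^{1-1/p}}{H+1}\le\delta H^{-1/p}.
\]
Apply Theorem~\ref{thm:true} with $\theta=2K/\lambda<1$. The bound for DRRO is $(2K+1)\bar w/\lambda\le3K\delta H^{-1/p}$. The bound for the penalties is $\bar w/2-2K\bar w/\lambda\ge\delta/2-2K\delta H^{-1/p}\ge\delta/4$.
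\end{proof}

\section{Proof for Algorithm Section}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The function $f$ in \eqref{eq:f} is convex on $\R^E$, $\delta$-Lipschitz in $\ell_{p^\ast}$, and nondecreasing in each $|z_i|$. Its Moreau envelope
\[
f_\mu(z)\coloneqq\min_{z'}\bigl\{f(z')+\norm{z-z'}_2^2/(2\mu)\bigr\}
\]
is convex and has the $(1/\mu)$-Lipschitz gradient $(z-z')/\mu$, where $z'$ is the unique minimizer. For $z\ge0$, clipping $z'$ to the box $[0,z]$ increases neither term. Hence $0\le z'\le z$.

We first check the implementation. The vectors $z^\pi$, $z'$, and $g$ are supported on $\mathcal T$. For a vector $z$ with this support, grouping responses by their longest prefix in $\mathcal T$ gives
\[
f(z)=\max_{s\in\mathcal T}\bigl\{\proxy(y_s)+\delta\norm{z\odot\ind_{E\setminus S_s}}_{p^\ast}\bigr\}.
\]
Line~4 is therefore an explicit program in at most $MH$ variables. The same grouping shows that line~5 maximizes $\proxy(y)-\ip{g}{\ind_{S_y}}$ over all responses. Each $y_s$ requires one oracle call, with the children of $s$ in $\mathcal T$ forbidden. Adding a response changes this query only at its own prefixes, so each iteration needs at most $H+1$ calls.

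We next bound the smoothing error. Let $z=z^\pi$, $\tau=\norm{z-z'}_2$, and $\tau_0^2=\mu\varepsilon\delta$. Since $\norm{z-z'}_1\le H$, interpolation between $\ell_1$ and $\ell_2$ gives
\[
\norm{z-z'}_{p^\ast}\le H^{1-2/\bar p}\tau^{2/\bar p}=\frac\varepsilon2(\tau/\tau_0)^{2/\bar p}.
\]
Consequently,
\[
0\le f(z)-f_\mu(z)\le\frac{\varepsilon\delta}2\Bigl[(\tau/\tau_0)^{2/\bar p}-(\tau/\tau_0)^2\Bigr]\le\frac{\varepsilon\delta}2 .
\]

The algorithm is the Frank--Wolfe method for $G(\pi)=f_\mu(z^\pi)-\ip{\pi}{\proxy}$. We use Theorem~1 of \citet{jaggi}. Suppose a differentiable convex $G$ on a compact convex set satisfies
\[
G(\pi+a(\beta-\pi))\le G(\pi)+a\ip{\nabla G(\pi)}{\beta-\pi}+a^2C_G/2
\]
for all feasible $\pi,\beta$ and $a\in[0,1]$. Then $M\ge1$ exact steps of size $2/(t+2)$ leave error at most $2C_G/(M+2)$. Here $\norm{z^\beta-z^\pi}_2^2\le2H$, so we may take $C_G=2H/\mu$. The error is at most $4H/(\mu M)\le\varepsilon\delta/2$. Adding the smoothing error proves the regret bound. The first step has size one, so the output uses at most $M$ responses.
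\end{proof}

\section{Proof for General Value Criteria}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
We first construct a cycle on which \eqref{eq:center} is tight. The width $w$ is a seminorm on the space of vectors with zero sum. Let $Z$ be its kernel there, and let $X\ne\{0\}$ be a complement of $Z$. All elements of $U$ agree on $Z$. Thus $h$ is linear on $Z$, and $h(v+v_0)=h(v)+h(v_0)$ for $v_0\in Z$. It suffices to satisfy \eqref{eq:center} on $X$, since $c$ can be extended to agree with $h$ on $Z$.

For a linear functional $c$ on $X$, put
\[
\phi(c)\coloneqq\min\{h(v)-\ip{c}{v}:\ v\in X,\ w(v)=1\}.
\]
This function is continuous and tends to $-\infty$ as $c$ grows. It is positive at a relative interior point of $U$, by the proof of Proposition~\ref{prop:basic}. Its maximum is therefore attained and equals $1/\bar\Lambda$. Fix a maximizer $c$, extended as above.

The origin lies in the convex hull of the compact set of minimizing $v$. Otherwise some functional $g$ would be strictly negative on that set, and compactness would give $\phi(c+tg)>\phi(c)$ for small $t>0$. Hence there are nonzero $v_1,\ldots,v_m\in X$ with
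\[
\sum_jv_j=0,\qquad h(v_j)-\ip{c}{v_j}=w(v_j)/\bar\Lambda .
\]
After a common rescaling, they are the edges of a closed polygon in $\Delta$ that starts at the uniform policy. Adding \eqref{eq:center} at $v$ and $-v$ shows that $\bar\Lambda\ge2$.

For the lower bound, take $\proxy=-c$, and let $\pi$ maximize $F_{\proxy}$ over the union of the polygon's edges. The polygon is closed, so it contains a segment $\Pi=[\pi-v,\pi]$ with $v$ a positive multiple of some $v_j$. The policy $\pi$ also maximizes $F_{\proxy}$ on $\Pi$. Its true gain over $\pi-v$ is $\ip{u-c}{v}$, which ranges over $[-b,a]$ with $a=w(v)/\bar\Lambda>0$ and $b=w(v)-a>0$. Therefore
\[
\Psi_\Pi(\pi-tv;\proxy)=\max\{ta,(1-t)b\},\qquad 0\le t\le1 .
\]
This equals $b$ at $t=0$, and its minimum is $ab/(a+b)=b/\bar\Lambda$. No score has a factor below $\bar\Lambda$.

For the upper bound, take $F_{\proxy}(\pi)=\ip{\pi}{\proxy+c}$. Let $\pi$ maximize it on $\Pi$, and let $\pi^\star$ attain $R=\min_\Pi\Psi_\Pi$. Put $v=\pi-\pi^\star$ and $a=h(v)-\ip{c}{v}$. Since $\ip{v}{\proxy}\ge-\ip{c}{v}$, the first inequality of \eqref{eq:compare} gives $a\le R$. The second, together with \eqref{eq:center}, gives
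\[
\Psi_\Pi(\pi;\proxy)\le R+w(v)-a\le R+(\bar\Lambda-1)a\le\bar\Lambda R .
\]

It remains to evaluate the two examples. A center of symmetry satisfies \eqref{eq:center} with $\lambda=2$. For $U=\{u\le0:\norm{u}_p\le\delta\}$, we have $h(v)=\delta\norm{v_-}_{p^\ast}$. Averaging over permutations shows that $c$ may be taken constant. Hence $\bar\Lambda-1$ is the maximum of $\norm{v_+}_{p^\ast}/\norm{v_-}_{p^\ast}$ subject to $\norm{v_+}_1=\norm{v_-}_1=1$. The numerator is at most $1$. The denominator is at least $(|\Y|-1)^{-1/p}$, because $v_-$ has at most $|\Y|-1$ nonzero coordinates. Both bounds are attained when $v_+$ is a point mass and $v_-$ is uniform on the other responses.
\end{proof}

\end{document}
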